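# Generic α-well-posedness for Lipschitz monotone games on weakly compact sets and for problems with Nash equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider monotone games with 1-Lipschitz, possibly nondifferentiable, costs on convex weakly compact subsets of Banach spaces, endowed with the uniform distance. We prove that all games outside a σ-porous set of order 2 have a unique Nash equilibrium and are α-well-posed for every α ≥ 0. For games with a common convex cost the order is 1. When the strategy sets are separable, one exceptional set serves for all convex constraints and taxes imposed on the individual players. This yields well-posedness results for optimization problems with Nash equilibrium constraints. Finally, for common convex costs on unit balls of reflexive spaces, approximate equilibria are typically approximate minimizers, uniformly in the taxes, if and only if at most one of the spaces fails to be superreflexive.

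**Keywords** Nash equilibrium · monotone game · α-well-posedness · porosity · optimization problem with Nash equilibrium constraints · superreflexive space

**Mathematics Subject Classification** 49K40 · 49J40 · 91A10 · 46B20

## 1 Introduction

When the constraints of an optimization problem are given by the equilibria of a game, usually only approximate equilibria can be computed. One therefore needs to know when they approach the exact ones.

Let $(X,\tau)$ be a topological space, let $T(x)$ be the set of Nash equilibria of a game depending on $x\in X$, and let $f$ be the cost of a leader who chooses $x$. We are concerned with the problem

$$\text{(OPNEC)}\qquad \min_{x\in X}\ \min_{u\in T(x)} f(x,u).$$

Lignola and Morgan [10] studied α-well-posedness for this problem and for the underlying game. Their notion is modelled on the gap function of Fukushima [6], and for α = 0 it reduces to the one in [11]. Their sufficient conditions pass through the associated variational inequality (VI). They require Hilbert spaces, uniformly continuous partial derivatives and, for strong convergence in infinite dimension, strong monotonicity [10, Theorems 3.4 and 4.3]. Under mere monotonicity they obtain weak convergence [10, Theorem 4.4]. For one-dimensional strategy sets see also [14].

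We ask: *how many of these assumptions does a typical monotone game need?*

The difficulty is that a game can have equilibria which do not solve the VI. Two players who share the strongly convex cost $|u_1-u_2|+(u_1^2+u_2^2)/2$ on $[0,1]^2$ are in equilibrium at every point of the diagonal. In infinite dimension, the same phenomenon occurs asymptotically for $C^\infty$ costs (Example 3.1).

Nevertheless, a typical Lipschitz monotone game on convex weakly compact sets needs none of the assumptions. It is α-well-posed for every α, whatever the Banach spaces (Theorem 3.1). If the sets are separable, it remains so under all convex constraints and taxes at once (Theorems 4.1 and 4.2). This cannot be proved by approximating with the smooth games of [10], since Theorem 5.1 shows that they need not be dense, even in separable reflexive spaces. Instead, we average the costs over independent dilations of the players' strategies. This preserves monotonicity and smooths the game in the few directions that matter.

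For minimization problems, generic and σ-porous well-posedness is well developed [4, 7]. Genericity results are also known for sup-inf problems [9], and for saddle point problems and equilibrium problems with a monotone bifunction [15, 16]. These do not cover monotone games. Indeed, for two players, the Nikaido–Isoda bifunction $\Psi$ and the sum $\Sigma$ of the costs satisfy

$$\Psi(u,v)+\Psi(v,u)=\Sigma(v_1,u_2)+\Sigma(u_1,v_2)-\Sigma(u)-\Sigma(v).$$

The right side changes sign when $u_1$ and $v_1$ are exchanged. So $\Psi$ is monotone only if the game is zero-sum up to functions of one variable.

We use three known ideas. The category argument follows the pattern of [4, 5]. Averaging is a classical way of smoothing; see [17] for convex bodies and [18] for finite-dimensional potential games. Dyadic trees serve as an obstruction to approximation in [1].

Section 2 contains the definitions. Section 3 treats a single game, and Sect. 4 treats parametric games and (OPNEC). In Sect. 5 we characterize the spaces in which the link between equilibria and minimizers is typically uniform.

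## 2 Preliminaries and definitions

Let $E_1,\dots,E_n$ be real Banach spaces and let $Y_i\subseteq E_i$ be nonempty, convex and weakly compact. Put $Y=\prod Y_i$ and $E=\prod E_i$, with $\|u\|=\sum\|u_i\|$. For $s\in\mathbb R^n$ and $h\in E$, write $s\cdot h=(s_1h_1,\dots,s_nh_n)$. A game is an $n$-tuple $J$ of cost functions $J_i:Y\to\mathbb R$.

**Definition 2.1** *A field of $J$ is a monotone map $A:Y\to E^*$ such that $\|Au\|\le1$ and*

$$J_i(v_i,u_{-i})\ge J_i(u)+\langle A_iu,v_i-u_i\rangle\qquad\forall u\in Y,\ \forall v_i\in Y_i,\ \forall i.\tag{1}$$

*We denote by $\mathcal M$ the set of games with 1-Lipschitz costs which have a field. We denote by $\mathcal P$ the set of games $(P,\dots,P)$ with $P$ convex and 1-Lipschitz. Both sets carry the distance $d(J,G)=\max_i\sup_Y|J_i-G_i|$.*

By (1), each cost is convex in the player's own variable. Up to a positive factor, $\mathcal M$ contains the Lipschitz games with a bounded monotone pseudo-gradient and the Lipschitz convex-concave zero-sum games. A potential game with a convex Lipschitz potential reduces, up to a factor, to an element of $\mathcal P$.

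We identify $(P,\dots,P)$ with $P$. When working in $\mathcal P$, a field always means a selection of subgradients of $P$ of norm at most 1. Such selections exist because $P$ has a convex 1-Lipschitz extension to $E$.

Both spaces are complete. For $\mathcal M$, note that a pointwise weak* cluster point of fields of a uniformly convergent sequence of games is a field of the limit. From now on,

$$(\mathcal C,q)\ \text{ stands for either }\ (\mathcal M,2)\ \text{ or }\ (\mathcal P,1).$$

A *tax* is an $n$-tuple $g$ of proper, convex, lower semicontinuous functions $g_i:Y_i\to\mathbb R\cup\{+\infty\}$. We write $g(u)=\sum g_i(u_i)$. In the game $J+g$, player $i$ minimizes $J_i(u)+g_i(u_i)$ over $\operatorname{dom}g_i$.

For $\alpha,\varepsilon\ge0$, let $N_{\alpha,\varepsilon}(J+g)$ be the set of $u\in\operatorname{dom}g$ such that

$$J_i(u)+g_i(u_i)\le J_i(v_i,u_{-i})+g_i(v_i)+\frac\alpha2\|u_i-v_i\|^2+\varepsilon\qquad\forall v_i\in Y_i,\ \forall i.$$

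Following [10], $J+g$ is *α-well-posed* if it has a unique Nash equilibrium and every sequence $u^m\in N_{\alpha,\varepsilon_m}(J+g)$, with $\varepsilon_m\to0$, strongly converges to it.

We write $g^m\to g$ for Mosco convergence [12]. This means that, for every $i$:

- $g_i(v)\le\liminf g_i^m(v^m)$ whenever $v^m\rightharpoonup v$ in $Y_i$;
- every $v\in Y_i$ is the strong limit of a sequence $v^m\in Y_i$ with $\limsup g_i^m(v^m)\le g_i(v)$.

The constraints in [10, Theorem 4.3] are given by convex-valued, weakly closed, strongly lower semicontinuous mappings. When their values are nonempty, their indicator functions are Mosco continuous taxes.

**Definition 2.2** *The game $J+g$ is stably well-posed if it has a unique Nash equilibrium $b$ and, for all $\alpha\ge0$, $g^m\to g$ and $\varepsilon_m\to0$, every sequence $u^m\in N_{\alpha,\varepsilon_m}(J+g^m)$ strongly converges to $b$. The game $J$ is universally well-posed if $J+g$ is stably well-posed for every tax $g$.*

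Taking $g^m=g$, a stably well-posed game is α-well-posed for every α.

**Definition 2.3** *A subset $S$ of a metric space is porous of order $q$ if there is $c>0$ such that every ball of radius $r\in\,]0,1[$ contains a ball of radius $cr^q$ disjoint from $S$. A countable union of such sets is σ-porous of order $q$.*

Order 1 is the σ-porosity of [4]. For any order these sets are meager, so their complements in a complete space are dense.

The next result is classical in substance [2].

**Proposition 2.1** *Let $A$ be a field of $J$ and let $g$ be a tax. There exists $b\in\operatorname{dom}g$, called a Minty point of $(A,g)$, such that $\langle Av,v-b\rangle\ge g(b)-g(v)$ for all $v\in Y$. Every Minty point is a Nash equilibrium of $J+g$ and satisfies*

$$\langle A(b+\mu h),h\rangle\ge g(b)-g(b+h)\qquad\text{if } b+h\in Y,\ 0<\mu\le1.\tag{2}$$

*Proof* For $v\in\operatorname{dom}g$, the set $K_v=\{b\in Y:\langle Av,b-v\rangle+g(b)\le g(v)\}$ is weakly compact. Given $v^1,\dots,v^k\in\operatorname{dom}g$, put

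$$M_{jl}=\langle Av^j,v^l-v^j\rangle+g(v^l)-g(v^j).$$

By monotonicity $M_{jl}+M_{lj}\le0$, so $\mu^TM\mu\le0$ for every probability vector $\mu$. The minimax theorem gives a probability vector $\lambda$ with $M\lambda\le0$. Then $\sum\lambda_lv^l$ belongs to every $K_{v^j}$. By compactness, all the sets $K_v$ have a common point.

Inequality (2) follows by taking $v=b+\mu h$ and using the convexity of $g$. If $b+h\in\operatorname{dom}g$ and only the $i$th component of $h$ is nonzero, (1) and (2) give

$$J_i(b+h)-J_i(b+\mu h)\ge(1-\mu)\big(g(b)-g(b+h)\big).$$

Let $\mu\to0$. ∎

## 3 α-Well-posedness for typical Nash equilibrium problems

We first show that the uniform continuity assumed in [10, Theorem 3.4] cannot simply be omitted.

**Example 3.1** Let $Y_1=Y_2$ be the unit ball of $\ell_2$. Choose convex $C^\infty$ functions $\chi_k\ge0$ with $\tau^+-1/k\le\chi_k(\tau)\le\tau^+$. Give both players the cost

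$$P(u)=\tfrac12\|u_1\|^2+\tfrac12\|u_2\|^2+\sum_k\Big[\chi_k\big(2u_{1k}-u_{2k}-\tfrac12\big)+\chi_k\big(2u_{2k}-u_{1k}-\tfrac12\big)\Big].$$

The sum is locally finite and $(\tau-\frac12)^+\le\tau^2/2$. So $P$ is $C^\infty$, strongly convex and Lipschitz on $Y$, and $0$ is the only Nash equilibrium.

The VI is α-well-posed for all α. Indeed, use the Hilbert norm on $\ell_2\times\ell_2$ and suppose that $\langle\nabla P(u),u-v\rangle-\frac\alpha2\|u-v\|^2\le\varepsilon$ for all $v\in Y$. The choice $v=\alpha u/(1+\alpha)$ gives $\|u\|^2\le2(1+\alpha)\varepsilon$.

However, let $u^k=(e_k/2,e_k/2)$, so that $P(u^k)=1/4$. A player who deviates to a vector with $k$th coordinate $s$ pays at least

$$\tfrac18+\tfrac12s^2+(\tfrac12-s)^+-\tfrac1k\ge\tfrac14-\tfrac1k .$$

Thus $u^k\in N_{0,1/k}(P)$, and the game is not α-well-posed for any α.

In the rest of this section and in Sect. 4 we assume $\operatorname{diam}Y\le1$. This is no restriction: replacing $Y,J,g$ by $Y/D$, $J(D\,\cdot)/D$, $g(D\,\cdot)/D$ only rescales $d$, α and ε.

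The first lemma says that the fields of two close games are almost monotonically related.

**Lemma 3.1** *Let $A,B$ be fields of $J,G\in\mathcal C$, and let $\delta=d(J,G)$. For all $x,y\in Y$,*

$$\langle By-Ax,y-x\rangle\ge-6\sqrt{n\delta}\quad\text{if }\mathcal C=\mathcal M,\qquad \langle By-Ax,y-x\rangle\ge-2\delta\quad\text{if }\mathcal C=\mathcal P.$$

*Proof* In $\mathcal P$ it suffices to add two subgradient inequalities. In $\mathcal M$, put $h=y-x$ and $z(s)=x+s\cdot h$ for $s\in[0,1]^n$. By (1) and Rademacher's theorem,

$$\langle A_iz(s),h_i\rangle=\frac{\partial}{\partial s_i}J_i(z(s))\quad\text{for almost every }s.\tag{3}$$

The same holds for $B$ and $G$. Let $0<w\le\frac12$. Integrating first in $s_i$, we see that the mean of $\langle Bz(s)-Az(s),h\rangle$ over $[\frac12-w,\frac12+w]^n$ is at least $-n\delta/w$.

On this cube, $z(s)-x$ and $y-z(s)$ are within $w$ of $h/2$. Monotonicity and the bound on the fields therefore give

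$$\langle Az(s)-Ax,h\rangle\ge-4w,\qquad\langle By-Bz(s),h\rangle\ge-4w.$$

Hence $\langle By-Ax,h\rangle\ge-8w-n\delta/w$. If $0<n\delta\le1$, take $w=\sqrt{n\delta}/2$. If $\delta=0$, let $w\to0$. If $n\delta>1$, use the trivial bound $-2$. ∎

For $b,u\in Y$ and $0<t\le1$, we measure the gains from unilateral moves from $u$ towards $b$ by

$$\Delta_t(J;b,u)=\frac1t\sum_i\Big[J_i(u)-J_i\big(u_i-t(u_i-b_i),u_{-i}\big)\Big].$$

This quantity lies in $[-1,1]$. It is nonincreasing in $t$, 1-Lipschitz in $b$, and $(2n/t)$-Lipschitz in $J$.

For $a\in Y$ and $0<r<1$, put $K=[1-r,1]^n$ and $T_su=a+s\cdot(u-a)$. Define the game $S_{a,r}J$ by

$$(S_{a,r}J)_i(u)=\frac{1-r}{r^n}\int_KJ_i(T_su)\,ds+r\Big(J_i(a)+\frac12\|u-a\|^2\Big).$$

The map $S_{a,r}$ is nonexpansive, and $d(S_{a,r}J,J)\le3r$.

**Lemma 3.2** *Let $A$ be a field of $J\in\mathcal C$. Then $H=S_{a,r}J$ belongs to $\mathcal C$ and has a field $F$ such that, for all $x,y,u\in Y$ and $0<t<1$:*

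(i) $\langle Fy-Fx,y-x\rangle\ge r\big(\|y-a\|-\|x-a\|\big)^2$;

(ii) $\Delta_t(H;a,u)\ge\langle F(u-t(u-a)),u-a\rangle-2nt/r$;

(iii) *if $a$ is a Minty point of $(A,g/\lambda)$, where $\lambda=(1-r)(1-r/2)$, then*
$$\langle Fu,u-a\rangle\ge g(a)-g(u)+r\|u-a\|^2.$$

*Proof* The costs $H_i$ are clearly 1-Lipschitz. Since $A$ need not be measurable, we use the Hahn–Banach theorem to extend the normalized Lebesgue integral on $K$ to a positive linear functional $\mathbf m$ on all bounded functions of $s$. Define

$$\langle\tilde Au,w\rangle=\mathbf m\,\langle A(T_su),s\cdot w\rangle\qquad(w\in E).$$

Since $T_su-T_sv=s\cdot(u-v)$, the map $\tilde A$ is a field of the averaged game.

Choose $Wu\in E^*$ with $\|Wu\|=\|u-a\|$ and $\langle Wu,u-a\rangle=\|u-a\|^2$. Then $Wu$ is a subgradient of $\frac12\|\cdot-a\|^2$ at $u$, and

$$\langle Wy-Wx,y-x\rangle\ge(\|y-a\|-\|x-a\|)^2.$$

So $F=(1-r)\tilde A+rW$ is a field of $H$ and satisfies (i).

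For (ii), put $h=u-a$ and $u^{[i]}=(u_i-th_i,u_{-i})$. By (1),

$$\Delta_t(H;a,u)\ge\sum_i\langle F_iu^{[i]},h_i\rangle .$$

We compare each term with $\langle F_i(u-th),h_i\rangle$. The choice of $W$ forces $\langle W_iv,v_i-a_i\rangle=\|v-a\|\,\|v_i-a_i\|$ for every $v\in Y$. Hence

$$\langle W_iu^{[i]},h_i\rangle=\|u^{[i]}-a\|\,\|h_i\|\ge\|u-th-a\|\,\|h_i\|=\langle W_i(u-th),h_i\rangle.$$

Next, the function $\varphi(\sigma)=(1-t)^{-1}\sigma_i\langle A_i(a+\sigma\cdot h),h_i\rangle$ is Lebesgue measurable by (3). The number $\langle\tilde A_i(u-th),h_i\rangle$ is its mean over the box $(1-t)K$. The number $\langle\tilde A_iu^{[i]},h_i\rangle$ is its mean over the box obtained from $K$ by multiplying only the $i$th side by $1-t$. On both boxes $|\varphi|\le\|h_i\|$.

The uniform laws on $[1-r,1]$ and on $(1-t)[1-r,1]$ can be coupled so that they differ with probability at most $t/r$. So the two means differ by at most $2(n-1)\|h_i\|t/r$. Summing over $i$ gives (ii).

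For (iii), we may assume $u\in\operatorname{dom}g$. The Minty inequality and the convexity of the $g_i$ give

$$\langle A(T_su),s\cdot(u-a)\rangle\ge\lambda^{-1}\big(g(a)-g(T_su)\big)\ge\lambda^{-1}\sum_is_i\big(g_i(a_i)-g_i(u_i)\big).$$

Apply $\mathbf m$, noting that $\mathbf m(s_i)=1-r/2$. ∎

For $0<\eta\le1/6$, put $\rho(\eta,r)=(\eta^2r)^q/(36n)$. Let $U(a,\eta)$ be the set of $G\in\mathcal C$ such that $d(G,H)<\rho(\eta,r)$ for some $r\in\,]0,1[$ and some $H\in S_{a,r}(\mathcal C)$. For such $G$ and $H$, with fields $B$ and $F$, Lemma 3.1 gives

$$d(G,H)\le\eta^2r,\qquad\langle By-Fx,y-x\rangle\ge-\eta^2r\quad\forall x,y\in Y.\tag{4}$$

**Definition 3.1** *The game $G$ is regular at $b\in Y$ if, for every $\eta\in\{1/6,1/7,\dots\}$, there exists $a\in Y$ with $\|a-b\|\le3\eta$ and $G\in U(a,\eta)$.*

**Proposition 3.1** *Let $G\in\mathcal C$ be regular at $b$, and let $B$ be a field of $G$. For every $\gamma>0$ there exist $c,t_0>0$ such that*

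$$\Delta_t(G;b,b+h)\ge\langle B(b+h/6),h\rangle+c$$

*whenever $b+h\in Y$, $\|h\|\ge\gamma$ and $0<t\le t_0$.*

*Proof* Put $u=b+h$ and $x_j=b+jh/6$. We use regularity twice, and in both cases the choices do not depend on $h$.

First take $\eta\le\gamma/48$ and corresponding $a,r,H,F$. Then

$$\|x_3-a\|-\|x_2-a\|\ge\gamma/6-6\eta\ge2\eta.$$

Write

$$Bx_4-Bx_1=(Bx_4-Fx_3)+(Fx_3-Fx_2)+(Fx_2-Bx_1)$$

and evaluate at $h/6$. Using (4) for the outer terms and Lemma 3.2(i) for the middle one, we get

$$\langle Bx_4-Bx_1,h\rangle\ge6(4\eta^2r-2\eta^2r)=:2c>0.\tag{5}$$

With $c$ now fixed, take a new $\eta$ such that $(4n+13)\eta\le c$, and new corresponding $a,r,H,F$. Put $t_0=\eta r$ and $y=a+\frac56(u-a)$. The Lipschitz properties of $\Delta$, Lemma 3.2(ii) and the monotonicity of $F$ give

$$\Delta_{t_0}(G;b,u)\ge\Delta_{t_0}(H;a,u)-(2n+3)\eta\ge\langle Fy,u-a\rangle-(4n+3)\eta.$$

Moreover, $6(y-x_4)=(u-a)+2(a-b)=h+(a-b)$. So, by (4),

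$$\langle Fy,u-a\rangle\ge6\langle Fy,y-x_4\rangle-6\eta\ge6\langle Bx_4,y-x_4\rangle-7\eta\ge\langle Bx_4,h\rangle-10\eta.$$

Thus $\Delta_{t_0}(G;b,u)\ge\langle Bx_4,h\rangle-c$. The result follows from (5), since $\Delta_t$ is nonincreasing in $t$. ∎

**Proposition 3.2** *Let $B$ be a field of $G\in\mathcal C$ and let $b$ be a Minty point of $(B,g)$. If $G$ is regular at $b$, then $G+g$ is stably well-posed.*

*Proof* By Proposition 2.1, $b$ is a Nash equilibrium. Let $g^m\to g$, $\varepsilon_m\to0$ and $u^m\in N_{\alpha,\varepsilon_m}(G+g^m)$. Suppose that $u^m$ does not converge strongly to $b$. Along a subsequence, $h^m=u^m-b$ satisfies $\|h^m\|\ge\gamma>0$ and $h^m\rightharpoonup h$, with $b+h\in Y$.

Choose $b^m\to b$ with $\limsup g^m(b^m)\le g(b)$, and fix $t\in\,]0,1]$. Test the $i$th equilibrium inequality at $u_i^m-t(u_i^m-b_i^m)$, use the convexity of $g_i^m$, and add. This gives

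$$\Delta_t(G;b^m,u^m)\le g^m(b^m)-g^m(u^m)+\frac{\alpha t}2+\frac{n\varepsilon_m}t.$$

Since $\Delta_t\ge-1$, Mosco convergence yields $g(b+h)<+\infty$ and

$$\limsup_m\Delta_t(G;b,u^m)\le g(b)-g(b+h)+\frac{\alpha t}2.\tag{6}$$

On the other hand, for $0<\mu<1$, monotonicity between $b+h^m/6$ and $b+\mu h$ gives

$$\langle B(b+h^m/6),h^m\rangle\ge\langle B(b+\mu h),h^m\rangle-12\mu.$$

Let $m\to\infty$, use (2), and let $\mu\to0$. We obtain

$$\liminf_m\langle B(b+h^m/6),h^m\rangle\ge g(b)-g(b+h).\tag{7}$$

By (6), (7) and Proposition 3.1, $c\le\alpha t/2$ for all small $t>0$, which is impossible. Hence $u^m\to b$ strongly. Applying this to constant sequences shows that $b$ is the only equilibrium. ∎

**Theorem 3.1** *Let the sets $Y_i$ be convex and weakly compact, and let $g$ be a given tax, for instance $g=0$. The games $G\in\mathcal M$ for which $G+g$ is not stably well-posed form a σ-porous set of order 2. In $\mathcal P$ the corresponding set is σ-porous of order 1.*

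*Proof* For $\eta=1/k$, $k\ge6$, let $V_\eta$ be the set of $G\in\mathcal C$ with the following property: there exists $a\in Y$ such that $G\in U(a,\eta)$ and, for every field $B$ of $G$, all Minty points of $(B,g)$ are within $3\eta$ of $a$.

A game belonging to all the $V_\eta$ is regular at its Minty points. By Propositions 2.1 and 3.2, it suffices to prove that $\mathcal C\setminus V_\eta$ is porous of order $q$.

Let $J\in\mathcal C$ have field $A$, and let $0<r<1$. Choose a Minty point $a$ of $(A,g/\lambda)$, with $\lambda$ as in Lemma 3.2, and put $H=S_{a,r}J$. The open ball with centre $H$ and radius $\rho(\eta,r)$ lies in the ball with centre $J$ and radius $4r$. We show that it also lies in $V_\eta$.

Let $G$ belong to this ball, let $B$ be a field of $G$, and let $b$ be a Minty point of $(B,g)$. Put $h=b-a$, $x=a+h/3$ and $y=b-h/3$. By Lemma 3.2(iii) and the convexity of $g$,

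$$\langle Fx,h/3\rangle\ge\frac{g(a)-g(b)}3+\frac r9\|h\|^2.$$

By (2),

$$\langle By,h/3\rangle\le\frac{g(a)-g(b)}3.$$

Since $y-x=h/3$, (4) gives $r\|h\|^2/9\le\eta^2r$. Thus $\|a-b\|\le3\eta$. ∎

**Remark 3.1** For $\mathcal P$ and $g=0$, the conclusion on α-well-posedness holds for arbitrary closed, bounded, convex sets $Y_i$.

Indeed, given $P$ and $r$, choose $a$ with $P(a)\le\inf P+\eta^2r$. Then $H=S_{a,r}P$ satisfies $H(u)\ge H(a)-\eta^2r+r\|u-a\|^2/2$. So, if $d(G,H)<\rho(\eta,r)$, all $\eta^2r$-minimizers of $G$ are within $3\eta$ of $a$. A game lying in such a ball for every $\eta$ has a minimizer $b$, by Cantor's intersection theorem, and is regular at $b$. This minimizer is a Minty point. The proof of Proposition 3.2 with $g^m=g=0$ then needs no weak limit, because $\langle B(b+h^m/6),h^m\rangle\ge0$.

## 4 α-Well-posedness for optimization problems with Nash equilibrium constraints

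The exceptional set in Theorem 3.1 depends on $g$, whereas a leader may choose among uncountably many taxes and constraints. For separable strategy sets this dependence disappears.

Let $\mathcal F$ be the space of sequentially continuous maps $x\mapsto J^x$ from $X$ to $\mathcal C$ with bounded range. It is complete for the distance $\sup_xd(J^x,G^x)$.

**Theorem 4.1** *Assume that the sets $Y_i$ are convex, weakly compact and norm separable. Then:*

(i) *the games in $\mathcal C$ which are not universally well-posed form a σ-porous set of order $q$;*

(ii) *for any topological space $X$, the families in $\mathcal F$ having at least one member which is not universally well-posed form a σ-porous set of order $q$.*

*Proof* Assertion (i) is (ii) for a one-point space $X$. Fix $a\in Y$ and $\eta=1/k$, $k\ge6$. Given $(J^x)\in\mathcal F$ and $0<r<1$, the family $(S_{a,r}J^x)$ belongs to $\mathcal F$, since $S_{a,r}$ is nonexpansive. Its distance from $(J^x)$ is at most $3r$. Every family at distance less than $\rho(\eta,r)$ from it has all its members in $U(a,\eta)$. Thus the families having a member outside $U(a,\eta)$ form a porous set of order $q$.

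Take the union of these sets over all $k\ge6$ and all $a$ in a countable dense subset of $Y$. If a family lies outside this union, each of its members is regular at every point of $Y$. Propositions 2.1 and 3.2 then apply to each member and each tax. ∎

Now consider (OPNEC), where $T(x)$ is the set of Nash equilibria of $J^x+g^x$ and $f:X\times Y\to\mathbb R\cup\{+\infty\}$. Let $v_0$ be its infimum. We use the following notions from [10].

- The family of games is *parametrically α-well-posed* if each $T(x)$ is a singleton $\{b(x)\}$, and $u^m\to b(x)$ strongly whenever $x_m\to x$, $\varepsilon_m\to0$ and $u^m\in N_{\alpha,\varepsilon_m}(J^{x_m}+g^{x_m})$.
- A sequence $(x_m,u^m)$ is *α-approximating* if $\limsup f(x_m,u^m)\le v_0$ and $u^m\in N_{\alpha,\varepsilon_m}(J^{x_m}+g^{x_m})$ with $\varepsilon_m\to0$.
- (OPNEC) is *α-well-posed in the generalized sense* if it has a solution and every α-approximating sequence has a subsequence converging to a solution. It is *α-well-posed* if the solution is unique and the whole sequence converges.

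Convergence in $X\times Y$ refers to $\tau$ and the norm topology.

**Theorem 4.2** *Let $(J^x)\in\mathcal F$ consist of universally well-posed games, and let $x\mapsto g^x$ be sequentially Mosco continuous. Then the family $(J^x+g^x)$ is parametrically α-well-posed for every $\alpha\ge0$. Assume, moreover, that:*

(i) *$f$ is sequentially lower semicontinuous and $v_0<+\infty$;*

(ii) *if $\sup_mf(x_m,u^m)<+\infty$, then $(x_m)$ has a convergent subsequence.*

*Then, for every $\alpha\ge0$, (OPNEC) is α-well-posed in the generalized sense. It is α-well-posed if and only if its solution is unique.*

*Proof* Let $x_m\to x$. Then

$$N_{\alpha,\varepsilon_m}(J^{x_m}+g^{x_m})\subseteq N_{\alpha,\varepsilon'_m}(J^x+g^{x_m}),\qquad\varepsilon_m'=\varepsilon_m+2d(J^{x_m},J^x).$$

So the first assertion follows from the stable well-posedness of $J^x+g^x$.

Let $(x_m,u^m)$ be α-approximating. By (ii), $x_m\to x$ along a subsequence, and then $u^m\to b(x)$ strongly. By (i), $f(x,b(x))\le v_0$, so $(x,b(x))$ is a solution. Any minimizing sequence $(x_m,b(x_m))$ is α-approximating, so a solution exists. If it is unique, every subsequence of an α-approximating sequence has a further subsequence converging to it. Hence the whole sequence converges. ∎

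**Remark 4.1** Theorem 4.2 applies to a typical family, by Theorem 4.1(ii). By Theorem 4.1(i), it also applies to a typical fixed game on which the leader acts only through taxes and constraints. The exceptional set does not depend on $(g^x)$, $f$ or α, and there are no exceptional values of $x$. For these games the weak convergence of [10, Theorem 4.4] becomes strong, with no differentiability or Hilbert structure.

**Remark 4.2** Weak compactness is necessary in Theorem 4.1. Let $Y_1$ be closed, bounded and convex, and let $\varphi$ be a bounded function on $Y_1$. By the version of James's theorem in [13], if $\varphi-p$ attains its minimum for every $p\in E_1^*$, then $Y_1$ is weakly compact. So, if $Y_1$ is not weakly compact, every game loses all its equilibria when the other players are constrained to single points and player 1 pays a suitable linear tax.

## 5 Uniformity with respect to the taxes

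The passage from the game to the VI in [10] rests on estimates which are uniform in the constraints. We now determine when such uniformity is typical in $\mathcal P$. In this section the spaces $E_i$ are reflexive and the sets $Y_i$ are their closed unit balls.

**Definition 5.1** *A game $P\in\mathcal P$ has the uniform transfer property if, for every $\alpha\ge0$,*

$$\lim_{\varepsilon\to0}\ \sup\Big\{(P+g)(u)-\inf_Y(P+g)\ :\ g\text{ a tax},\ u\in N_{\alpha,\varepsilon}(P+g)\Big\}=0.$$

A game with uniformly continuous partial derivatives has this property. To see this, test the equilibrium inequalities at $u_i+t(v_i-u_i)$, divide by $t$, add, and use the convexity of $P$.

We use two classical results. A superreflexive space has an equivalent uniformly smooth norm [3]. If $Z$ is not superreflexive, then for every $N$ there are $z_1,\dots,z_N$ and $f_1,\dots,f_N$ in the unit balls of $Z$ and $Z^*$ such that $f_j(z_l)=1/2$ for $j\le l$ and $f_j(z_l)=0$ for $j>l$ [8].

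**Theorem 5.1** *The following statements are equivalent:*

(i) *at most one of the spaces $E_i$ is not superreflexive;*

(ii) *the games in $\mathcal P$ without the uniform transfer property form a σ-porous set of order 1;*

(iii) *the games with the uniform transfer property are dense in $\mathcal P$.*

*Proof* (i) ⇒ (ii). We may assume that $E'=E_1\times\dots\times E_{n-1}$, regarded as a subspace of $E$, has an equivalent uniformly smooth norm $|\cdot|\ge\|\cdot\|$. Then, as $\tau\to0$,

$$\omega(\tau):=\sup\big\{\tfrac12|z+w|^2+\tfrac12|z-w|^2-|z|^2:\ z,w\in E',\ |z|\le2,\ \|w\|\le\tau\big\}=o(\tau).$$

Extend $P\in\mathcal P$ to a convex 1-Lipschitz function on $E$. For $0<r<1$, put

$$P_r(u)=\inf_{z\in E'}\big\{P(u-z)+|z|^2/(2r)\big\}.$$

This function is convex and 1-Lipschitz, and $P-r/2\le P_r\le P$. The infimum may be restricted to $|z|\le2r$, so

$$P_r(u+w)+P_r(u-w)-2P_r(u)\le r\,\omega(\|w\|/r)\qquad\forall w\in E'.\tag{8}$$

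For $\eta=1/k$, $k\ge1$, let $O_\eta$ be the union, over all $P$ and $r$, of the open balls with centre $P_r$ and radius $\eta^2r$. Its complement is porous of order 1.

Let $G$ lie in one of these balls, and let $u\in N_{\alpha,\varepsilon}(G+g)$ and $v\in\operatorname{dom}g$. Put $h=v-u$, and let $\hat h_i\in E$ be obtained from $h$ by keeping only its $i$th component. Set

$$t=\eta r,\qquad\phi(w)=P_r(u+w)-P_r(u),\qquad\beta=2\eta^2r+2\alpha t^2+\varepsilon.$$

The equilibrium inequalities give

$$\phi(\tau\hat h_i)\ge\tau\big(g_i(u_i)-g_i(v_i)\big)-\beta\qquad(0<\tau\le t).$$

The vector $t\hat h_n/n$ is the mean of the $n$ vectors $th,-t\hat h_1,\dots,-t\hat h_{n-1}$. By convexity and (8),

$$\begin{aligned}t\phi(h)\ge\phi(th)&\ge n\phi(t\hat h_n/n)-\sum_{i<n}\phi(-t\hat h_i)\\&\ge n\phi(t\hat h_n/n)+\sum_{i<n}\phi(t\hat h_i)-nr\,\omega(2\eta)\\&\ge t\big(g(u)-g(v)\big)-2n\beta-nr\,\omega(2\eta).\end{aligned}$$

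Consequently,

$$(G+g)(u)-(G+g)(v)\le2\eta^2+4n(1+\alpha)\eta+n\frac{\omega(2\eta)}\eta+\frac{2n\varepsilon}t.$$

The right side does not depend on $g$, $u$ or $v$. Letting $\varepsilon\to0$ and then $\eta\to0$, we see that every game in $\bigcap_\eta O_\eta$ has the uniform transfer property.

(ii) ⇒ (iii) follows from Baire's theorem.

(iii) ⇒ (i). Suppose that $E_1$ and $E_2$ are not superreflexive. For $i=1,2$, $k\ge1$ and $1\le j\le2^k$, we construct $z_i^{k,j}$ and $p_i^{k,j}$ in the unit balls of $E_i$ and $E_i^*$ such that

$$\langle p_i^{k,j},z_i^{k',l}\rangle=\begin{cases}1/6&\text{if }k=k'\text{ and }j\le l,\\0&\text{otherwise.}\end{cases}\tag{9}$$

We proceed by induction on $k$. Let $L\subseteq E_i$ be the span of the vectors already chosen. Take a closed subspace $Z$ of finite codimension, annihilated by the functionals already chosen, such that $\|y\|\le2\|y+z\|$ for all $y\in L$ and $z\in Z$. The space $Z$ is not superreflexive, so James's result applies to it with $N=2^k$. Extend the resulting functionals by zero on $L$, and then to $E_i$ with norm at most 3. Dividing them by 3 gives (9).

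Put $p^{k,j}=(p_1^{k,j},p_2^{k,j},0,\dots,0)$ and $P_0(u)=\sup_{k,j}\langle p^{k,j},u\rangle$, so that $P_0\in\mathcal P$. We show that no $G\in\mathcal P$ with $d(G,P_0)\le\delta:=1/24$ has the uniform transfer property. Write $G^*(p)=\sup_Y(p-G)$.

Fix $k$. For a dyadic interval $I\subseteq\{1,\dots,2^k\}$, let $p^I$ be the mean of the $p^{k,j}$ with $j\in I$. Since $p^I\le P_0$ and $P_0(0)=0$, we have $|G^*(p^I)|\le\delta$. The averages of $G^*(p^I)$ over the $k+1$ dyadic levels therefore lie in $[-\delta,\delta]$, and one of their $k$ increments is at most $2\delta/k$. Hence some $I$, with left and right halves $I^-$ and $I^+$, satisfies

$$G^*(p^{I^-})+G^*(p^{I^+})-2G^*(p^I)\le4\delta/k\le1/k.$$

For $u\in Y$, put

$$D_u(p)=(G-p)(u)-\inf_Y(G-p)=G^*(p)+G(u)-\langle p,u\rangle\ge0.$$

Choose $u$ with $D_u(p^I)\le1/k$. Then $D_u(p^{I^-})+D_u(p^{I^+})\le3/k$, so $u$ is a $3/k$-minimizer of both $G-p^{I^-}$ and $G-p^{I^+}$.

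Now mix the two linear taxes:

$$p'=(p_1^{I^-},p_2^{I^+},0,\dots,0),\qquad p''=(p_1^{I^+},p_2^{I^-},0,\dots,0).$$

The deviations of a player involve only that player's tax. Thus $u$ belongs to both $N_{0,3/k}(G-p')$ and $N_{0,3/k}(G-p'')$.

Let $l=\max I^-$ and $z=(z_1^{k,l},-z_2^{k,l},0,\dots,0)\in Y$. By (9), $P_0(\pm z)=0$ and $\langle p',z\rangle=\langle p'',-z\rangle=1/6$. So $G^*(p')$ and $G^*(p'')$ are at least $1/6-\delta$. Since $p'+p''=2p^I$,

$$D_u(p')+D_u(p'')=G^*(p')+G^*(p'')-2G^*(p^I)+2D_u(p^I)\ge\tfrac13-4\delta=\tfrac16.$$

Therefore, for every $k$, some linear tax admits a $3/k$-equilibrium whose taxed potential exceeds the infimum by at least $1/12$. This contradicts (iii). ∎

**Remark 5.1** Let $E_1=E_2=(\sum_k\ell_1^k)_{\ell_2}$, which is separable and reflexive but not superreflexive. The proof gives a ball of $\mathcal P$ in which no game has the uniform transfer property. In particular, no game in this ball has uniformly continuous partial derivatives. Yet, by Theorem 4.1, all its games outside a σ-porous set are universally well-posed.

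## 6 Conclusions

For Lipschitz monotone games on convex weakly compact sets, α-well-posedness is typical without smoothness, strong monotonicity or Hilbert structure. On separable sets it is typical simultaneously for all individual convex constraints and taxes, and it passes to (OPNEC) under the usual assumptions on the leader's cost. The geometry of the spaces reappears when uniformity in the taxes is required.

We leave two questions open: whether the order of porosity in $\mathcal M$ can be lowered from 2, and whether separability can be removed from Theorem 4.1.
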